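# A Short Proof of the Gaussian Approximations for Local Regression Distribution Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cattaneo, Jansson and Ma proved two main distributional results for local regression distribution estimators: pointwise asymptotic normality, and a uniform linearization with a strong approximation. This paper derives the normality and the linearization from one deterministic inequality, which controls the estimator and its standard error together. The argument needs no U-statistics, decoupling or entropy calculations, and it does not distinguish boundary from interior points. It also gives slightly more. The pointwise condition $nh^2\to\infty$ is weakened to $nh\to\infty$, and the uniform remainder $\log(n)/\sqrt{nh^2}$ is reduced to $\log(n)/\sqrt{nh}$ whenever the bias is negligible.

## 1 Introduction

A distribution function, its density and their derivatives can be estimated by regressing the empirical distribution function on a local basis. Cattaneo, Jansson and Ma (2020) proposed the polynomial version of this method, which adapts to unknown boundaries of the support. Cattaneo, Jansson and Ma (2024, henceforth CJM) developed the theory for general bases. They identify two main distributional results. Their Theorem 1 gives asymptotic normality of the Studentized estimator at a point, and their Theorem 3 gives a linearization and a Gaussian coupling over an interval. We prove both theorems in full, under weaker assumptions.

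The difficulty is that the same sample supplies both the regressors and the response. CJM therefore treat the estimator as a second-order U-statistic, and they expand the variance estimator, a triple sum, into components that are bounded one at a time. For the uniform result they repeat this analysis with further tools: covering arguments, a continuity estimate for the equivalent kernel in the evaluation point, an entropy bound, decoupling (de la Peña and Montgomery-Smith, 1995), and an exponential inequality for degenerate U-statistics (Giné, Latała and Zinn, 2000).

Three observations replace these steps.

1. The quadratic term integrates the empirical process against its own increments, so the product rule bounds it path by path.
2. The standard error is a seminorm of the estimated equivalent kernel, so the triangle inequality bounds its error.
3. The sample and population regressions both reproduce the basis exactly, so their equivalent kernels nearly agree outside the smoothing window.

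The outcome is an inequality in which the data enter through a single number, a normalized discrepancy between empirical and true probabilities of intervals. Bernstein's inequality and the Dvoretzky–Kiefer–Wolfowitz inequality control that number, both pointwise and uniformly.

The tools are classical. Bounding an integral by variation times discrepancy is due to Koksma (1942/43). Nadaraya (1965) used integration by parts in this way for kernel density estimators, and Stute (1982) used local oscillations of the empirical process to obtain sharp rates. The representation of the population equivalent kernel as a tail integral is in CJM, and Imai and Okamoto (2023) study its support and moments. The coupling step is not new. Like that of CJM, it rests on bounded variation and the construction of Komlós, Major and Tusnády (1975), which we apply directly in the manner of Bickel and Rosenblatt (1973) and Silverman (1978). CJM also use the coupling to prove the linearization, whereas here the two are independent.

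Some cases of the weaker bandwidth condition were known. The supplement to Cattaneo, Jansson and Ma (2020) remarks that $nh^2\to\infty$ can be dropped at boundary points and for the distribution function. CJM drop it for their local $L^2$ estimator, which has a nonrandom design and requires a known support. Related later work treats conditional densities (Cattaneo, Chandak, Jansson and Ma, 2024), quantile densities (Jacobsen and Neumeyer, 2026) and structural densities (Mayer and Wied, 2026). We know of no earlier proof of the two theorems that avoids the U-statistic analysis.

Section 2 defines the estimator. Sections 3 and 4 state the pointwise and uniform results and compare the assumptions with those of CJM. Section 5 concludes, and the Appendix contains the proofs.

## 2 Setup

Let $x_1,\dots,x_n$ be independent with law $P$, distribution function $F$, density $f$ and support $\mathcal X\subseteq\mathbb R$. Write $P_n$ and $\hat F$ for the empirical law and distribution function. Fix a kernel $K$, a basis $R:\mathbb R\to\mathbb R^d$ and a bandwidth sequence $h\to0$.

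At an evaluation point $\mathsf x$, put $W_i=K((x_i-\mathsf x)/h)/h$ and $R_i=R(x_i-\mathsf x)$. The estimator is

$$\hat\theta=\hat\Gamma^{-1}\frac1n\sum_{i}W_iR_i\hat F(x_i),\qquad \hat\Gamma=\frac1n\sum_iW_iR_iR_i'.$$

Its estimated variance is $\hat\Omega=\hat\Gamma^{-1}\hat\Sigma\hat\Gamma^{-1}$, where

$$\hat\Sigma=\frac1{n^2}\sum_i\hat\psi_i\hat\psi_i',\qquad \hat\psi_i=\frac1n\sum_jW_jR_j\big(\mathbf 1(x_i\le x_j)-\hat F(x_j)\big).$$

The target $\theta=\theta(\mathsf x)$ defines a local approximation to $F$ and an approximation error:

$$F_\theta(t)=R(t-\mathsf x)'\theta,\qquad \varrho=\varrho(h,\mathsf x)=\sup_{t\in\mathcal X,\ |t-\mathsf x|\le h}|F(t)-F_\theta(t)|.$$

With $r(t)=R((t-\mathsf x)/h)$ and $w(t)=K((t-\mathsf x)/h)/h$, define

$$\Gamma=\int wrr'\,dP,\qquad \Sigma=\mathbb V\Big[\int \mathbf 1(x_1\le t)\,w(t)r(t)\,P(dt)\Big].$$

A change of variables shows that these are the matrices $\Gamma_{h,\mathsf x}$ and $\Sigma_{h,\mathsf x}$ of CJM. Dependence on $h$ and $\mathsf x$ is usually left implicit.

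## 3 Pointwise Distribution Theory

### 3.1 Assumptions

Let $\mathcal I\subseteq\mathcal X$ be a compact interval. In this section $\mathcal I=\{\mathsf x\}$.

**Assumption 1.**

(i) $f$ is bounded on a neighborhood of $\mathcal I$.

(ii) $K$ is nonnegative, continuous on $[-1,1]$, and zero elsewhere.

(iii) $R$ is locally bounded, and $R(u/h)=\Upsilon_hR(u)$ for all $u$ and all $h>0$, with $\Upsilon_h$ diagonal and positive definite.

(iv) The eigenvalues of $\Gamma$ and $\Sigma/h$ exceed a positive constant for all $\mathsf x\in\mathcal I$ and all small $h$.

This follows from Assumption 1 of CJM, which also imposes one-sided smoothness on $f$ and requires $K$ to be a symmetric density.

### 3.2 Asymptotic Normality

Each linear combination $c'\hat\theta$ is the sample mean of a data-dependent function, its estimated equivalent kernel. The standard error $\sqrt{c'\hat\Omega c}$ is $n^{-1/2}$ times the sample standard deviation of the same function. Lemma 1 in the Appendix replaces that function by its population version in both places. What remains is a standardized sum of bounded independent variables.

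**Theorem 1 (Pointwise Asymptotic Normality).** *Under Assumption 1, if $nh\to\infty$ and $n\varrho^2/h\to0$, then*

$$\hat\Omega^{-1/2}(\hat\theta-\theta)\rightsquigarrow\mathcal N(0,I).$$

Theorem 1 of CJM has the same conclusion under $nh^2\to\infty$.

## 4 Uniform Distribution Theory

For $c\ne0$, let

$$\Omega_n=\frac1n\Upsilon_h\Gamma^{-1}\Sigma\Gamma^{-1}\Upsilon_h,\qquad v=\frac{\Upsilon_hc}{\sqrt{n\,c'\Omega_nc}}.$$

The Studentized process and its linear counterpart are, as in CJM,

$$T(\mathsf x)=\frac{c'(\hat\theta-\theta)}{\sqrt{c'\hat\Omega c}},\qquad \mathfrak T(\mathsf x)=\frac1{\sqrt n}\sum_i\mathcal K(x_i),$$

where

$$\mathcal K(y)=v'\Gamma^{-1}\int\big(\mathbf 1(y\le t)-F(t)\big)w(t)r(t)\,P(dt).$$

By construction, $\mathcal K(x_1)$ has mean zero and variance one.

### 4.1 Assumptions

If Assumption 1(i) of CJM holds at each point of $\mathcal I$, then ours follows by compactness. Our Assumption 1(iv) is their Assumption 2(iv). We need one further condition.

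**Assumption 2.** $K$ has bounded variation.

This follows from Assumption 2(ii) of CJM. That condition gives $|K(u+a)-K(u)|\le aK^\dagger(u)+K^{\ddagger,a}(u)$ for small $a>0$, where the two functions are uniformly bounded and have supports of measure $O(1)$ and $O(a)$. Hence $\int|K(u+a)-K(u)|\,du\le Ca$, so the moving averages $a^{-1}\int_u^{u+a}K$ have total variation at most $C$. They converge pointwise to $K$ on $(-1,1)$, which gives Assumption 2.

### 4.2 Strong Approximation

Write $\bar\varrho=\sup_{\mathsf x\in\mathcal I}\varrho(h,\mathsf x)$.

**Theorem 2 (Strong Approximation).** *Let Assumptions 1 and 2 hold, and let $nh/\log n\to\infty$.*

1. *If $nh^2/\log n\to\infty$, then*
$$\sup_{\mathcal I}|T-\mathfrak T|=O_{\mathbb P}\Big(\sqrt{\frac nh}\,\bar\varrho+\frac{\log n}{\sqrt{nh^2}}\Big).$$

2. *A copy $\tilde{\mathfrak T}$ of $\mathfrak T$ and a centered Gaussian process $\mathfrak B$ with the covariance of $\mathfrak T$ can be constructed on one probability space so that*
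$$\sup_{\mathcal I}|\tilde{\mathfrak T}-\mathfrak B|=O_{\mathbb P}\Big(\frac{\log n}{\sqrt{nh}}\Big).$$

3. *If $\bar\varrho=o(h)$, then*
$$\sup_{\mathcal I}|T-\mathfrak T|=O_{\mathbb P}\Big(\sqrt{\frac nh}\,\bar\varrho+\frac{\log n}{\sqrt{nh}}\Big).$$

Parts 1 and 2 are Theorem 3 of CJM. The condition in part 3 holds automatically when the bias term $\sqrt{n/h}\,\bar\varrho$ is bounded. The proof allows the nonrandom vector $c$ to depend on $h$ and $\mathsf x$, as in the supplement to CJM, and needs no continuity in $\mathsf x$.

## 5 Conclusion

The pointwise and uniform linearizations of local regression distribution estimators are two uses of the same pathwise inequality. That inequality also shows that the random design imposes no bandwidth restriction beyond the usual ones for kernel density estimators. We have not revisited the efficiency bound or the confidence band theorem of CJM (their Theorems 2 and 4). The product rule step uses the order of the real line, so a multivariate version would need another argument.

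## Appendix: Proofs

Throughout, $h\le1$ is small enough for Assumption 1 to apply. We write $a\lesssim b$ if $a\le Cb$ with $C$ independent of $n$, $h$, $\mathsf x\in\mathcal I$, $c$ and the sample. We discard the null event on which observations are tied or fall outside $\mathcal X$.

Put $\nu=P_n-P$, $\mathbb G=\sqrt n\,\nu$ and $D=\sqrt n(\hat F-F)$. For a measure $\lambda$, write $\lambda g=\int g\,d\lambda$. Let $\mathrm{sd}$ and $\mathrm{sd}_n$ denote standard deviation under $P$ and $P_n$. Both are seminorms.

### A.1 Preliminary Lemmas

For a function $g$ on a compact interval $J$, let $\|g\|_V$ be its supremum norm plus its total variation. This norm is submultiplicative. For a finite signed measure $\lambda$, Koksma's inequality reads

$$\Big|\int_Jg\,d\lambda\Big|\le\|g\|_V\sup_{\text{intervals }B\subseteq J}|\lambda(B)|.\tag{1}$$

To see this, write $g$ as a constant plus a difference of nondecreasing functions, and write each of those as an integral of indicators of its upper level sets.

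The basis has bounded variation on $[-1,1]$. Indeed, take a nonzero coordinate $R_j$ and $a\in(0,1)$. Assumption 1(iii) gives $R_j(au)=\gamma R_j(u)$ for all $u$ and some $\gamma>0$. Iteration and local boundedness force $\gamma\le1$, so $R_j$ is monotone on each side of zero.

Now set

$$J=[\mathsf x-h,\mathsf x+h],\qquad H=(-\infty,\mathsf x],\qquad s=\sqrt{F(\mathsf x)(1-F(\mathsf x))+h}.$$

Then $P(J)\lesssim h$, and $\|r\|_V\lesssim1$ on $J$. Let $z=z(\mathsf x)$ be the smallest number $z\ge1$ such that

$$|\mathbb G(H)|\le zs\qquad\text{and}\qquad|\mathbb G(B)|\le z\sqrt h\quad\text{for all intervals }B\subseteq J.$$

Finally, define

$$\tau=\frac z{\sqrt{nh}},\qquad \varepsilon=\tau+\inf_{\tilde K}\big\{\|K-\tilde K\|_\infty+\tau\|\tilde K\|_V\big\},\qquad \delta=\min\Big\{\varepsilon+\frac\varrho h,\ \frac\varepsilon{\sqrt h}\Big\},$$

where $\tilde K$ ranges over functions of bounded variation on $[-1,1]$. Thus $\tau\le\varepsilon\le\delta$. Under Assumption 2, the choice $\tilde K=K$ gives $\varepsilon\lesssim\tau$. If $K$ is only continuous, approximation by step functions gives $\varepsilon\to0$ as $\tau\to0$.

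**Lemma 1 (Pathwise Inequality).** *Let Assumption 1 hold. There is a constant $\delta_0>0$ such that, whenever $\delta\le\delta_0$, the matrix $\hat\Gamma$ is invertible and, for all $c\ne0$,*

$$|S-1|\lesssim\delta,\qquad |T-\mathfrak T|\lesssim\sqrt{\frac nh}\,\varrho+z\delta,\qquad\text{where } S=\sqrt{\frac{c'\hat\Omega c}{c'\Omega_nc}}.$$

**Proof.** Take $\delta_0\le1$, so that $P_n(J)\le P(J)+\tau h\lesssim h$.

*Step 1: the quadratic term.* On $J$, let $U=(D-D(\mathsf x))/(z\sqrt h)$. Then $|U|\le1$ and $d\nu=\tau h\,dU$. The function $U$ has $nP_n(J)\lesssim nh$ jumps, each of size at most $(nh)^{-1/2}$. By the product rule, for every interval $B\subseteq J$,

$$2\int_BU\,dU=\int_Bd(U^2)+\sum_{t\in B}(\text{jump of }U\text{ at }t)^2,$$

and both terms on the right are bounded by a constant.

Hence both $d\lambda=d\nu$ and $d\lambda=U\,d\nu$ satisfy $|\lambda(B)|\lesssim\tau h$. Both also have total variation $\lesssim h$ on $J$. Split $K=\tilde K+(K-\tilde K)$, apply (1) to the first part, and bound the second by its supremum. For either $\lambda$, this gives

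$$\Big|\int wg\,d\lambda\Big|\lesssim\varepsilon\|g\|_V.\tag{2}$$

*Step 2: equivalent kernels.* Let $\tilde\Gamma=P_n(wrr')=\Upsilon_h\hat\Gamma\Upsilon_h$. By (2), $|\tilde\Gamma-\Gamma|\lesssim\varepsilon$. For small $\delta_0$, therefore, $\tilde\Gamma$ is invertible and $|\tilde\Gamma^{-1}-\Gamma^{-1}|\lesssim\varepsilon$. Define two signed measures on $J$ and their tail functions:

$$d\mu=v'\Gamma^{-1}rw\,dP,\quad d\hat\mu=v'\tilde\Gamma^{-1}rw\,dP_n,\qquad k(y)=\mu[y,\infty),\quad \hat k(y)=\hat\mu[y,\infty).$$

Substituting $R_i=\Upsilon_h^{-1}r(x_i)$ in the definitions gives $c'\hat\Gamma^{-1}\hat\psi_i=\sqrt{nc'\Omega_nc}\,(\hat k(x_i)-P_n\hat k)$, and

$$\mathcal K=k-Pk,\qquad \mathfrak T=\int D\,d\mu,\qquad S=\mathrm{sd}_n(\hat k),\qquad T=\frac{\sqrt n}{S}\int(\hat F-F_\theta)\,d\hat\mu.\tag{3}$$

Since $1=v'\Gamma^{-1}\Sigma\Gamma^{-1}v$ and $|\Gamma|\lesssim1$, Assumption 1(iv) gives $|v|\lesssim h^{-1/2}$. So $\mu$ and $\hat\mu$ have total variation $\lesssim h^{-1/2}$. Moreover,

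$$\int g\,d(\hat\mu-\mu)=v'\tilde\Gamma^{-1}\nu(wrg)+v'(\tilde\Gamma^{-1}-\Gamma^{-1})P(wrg),$$

so (2) yields

$$\Big|\int g\,d(\hat\mu-\mu)\Big|\lesssim\frac\varepsilon{\sqrt h}\qquad\text{for }g=U\text{ and for every }g=\mathbf 1_{[y,\infty)}.\tag{4}$$

*Step 3: replacing $\hat k$ by $k$.* Let $\beta=(\hat\mu-\mu)(J)$. Then $\hat k-k=\beta\mathbf 1_H+\chi$, where $\chi$ vanishes outside $J$. By (4), $|\beta|+\|\chi\|_\infty\lesssim\varepsilon/\sqrt h$. In particular, $|\beta|s\lesssim\varepsilon/\sqrt h$.

Both measures reproduce the basis, in the sense that $\int r\,d\hat\mu=\int r\,d\mu=v$. They therefore give $F_\theta$ the same integral, and by Fubini's theorem

$$\beta F(\mathsf x)+P\chi=P(\hat k-k)=\int(F-F_\theta)\,d(\hat\mu-\mu).$$

It follows that $|\beta|s^2\le|\beta|(F(\mathsf x)+h)\lesssim\varrho/\sqrt h+\varepsilon\sqrt h$. Dividing by $s\ge\sqrt h$ gives $|\beta|s\lesssim\varepsilon+\varrho/h$. Together, the two bounds say that $|\beta|s\lesssim\delta$.

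We have $\mathrm{sd}_n(\mathbf 1_H)^2\le s^2+zs/\sqrt n\le2s^2$. The triangle inequality then gives

$$\mathrm{sd}_n(\hat k-k)\lesssim|\beta|s+\|\chi\|_\infty\sqrt{P_n(J)}\lesssim\delta.\tag{5}$$

Writing $D=D(\mathsf x)+z\sqrt h\,U$ and using (4), we also get

$$\Big|\int D\,d(\hat\mu-\mu)\Big|\lesssim|\beta|zs+z\varepsilon\lesssim z\delta.\tag{6}$$

*Step 4: the population kernel.* Let $\phi$ be constant on each side of $J$, with total variation $V$ on $\mathbb R$. Up to an additive constant, $\phi=b\mathbf 1_H+\phi_0$, where $\phi_0$ vanishes outside $J$ and $|b|+\|\phi_0\|_V\lesssim V$. Since $\mathrm{sd}(\phi_0)\lesssim V\sqrt h$, the triangle inequality gives $|b|s\lesssim\mathrm{sd}(\phi)+V\sqrt h$. Applying (1) to $\phi_0$, we obtain

$$|\mathbb G\phi|\lesssim z\big(\mathrm{sd}(\phi)+V\sqrt h\big).$$

The function $\mathcal K$ has standard deviation one and variation $\lesssim h^{-1/2}$. It has mean zero, so $\|\mathcal K\|_\infty\lesssim h^{-1/2}$ as well. Hence $\mathcal K^2$ has standard deviation $\lesssim h^{-1/2}$ and variation $\lesssim h^{-1}$. Taking $\phi=\mathcal K$ and $\phi=\mathcal K^2$ gives

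$$|\mathfrak T|=|\mathbb G\mathcal K|\lesssim z,\qquad |\mathrm{sd}_n(k)^2-1|=|\nu(\mathcal K^2)-(\nu\mathcal K)^2|\lesssim\tau.\tag{7}$$

*Step 5: conclusion.* By (3), (5) and (7), $|S-1|\lesssim\delta$. In particular, $S\ge1/2$ for small $\delta_0$. By (3),

$$S(T-\mathfrak T)=\sqrt n\int(F-F_\theta)\,d\hat\mu+\int D\,d(\hat\mu-\mu)+(1-S)\mathfrak T.$$

In absolute value, the first term is $\lesssim\sqrt{n/h}\,\varrho$. The other two are $\lesssim z\delta$ by (6) and (7). ∎

**Lemma 2 (Size of the Discrepancy).** *Let Assumption 1 hold. If $nh\to\infty$, then $z(\mathsf x)=O_{\mathbb P}(1)$ for each $\mathsf x\in\mathcal I$. If $nh/\log n\to\infty$, then $\sup_{\mathcal I}z=O_{\mathbb P}(\sqrt{\log n})$.*

**Proof.** We use two standard inequalities.

- Bernstein: if $\mathrm{sd}(\mathbf 1_A)\le\sigma$ and $0<t\le\sigma\sqrt n$, then $\mathbb P[|\mathbb G(A)|>t\sigma]\le2e^{-t^2/3}$.
- Dvoretzky–Kiefer–Wolfowitz, with the constant of Massart (1990): the empirical distribution function of $m$ i.i.d. observations is uniformly within $t/\sqrt m$ of the true one, except with probability at most $2e^{-2t^2}$.

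Let $1\le t\le\sqrt{nh}$. Apply the first inequality to $H$ with $\sigma=s$, and to $J$ with $\sigma^2=P(J)+h$. Given $m=nP_n(J)$, the observations in $J$ are i.i.d. from $P(\cdot\mid J)$, and we apply the second inequality to them. Outside an event of probability at most $6e^{-t^2/3}$, we get $|\mathbb G(H)|\le ts$, $m\lesssim nh$, and

$$\sqrt n\,|\mathbb G(B)|\le2t\sqrt m+|m-nP(J)|\lesssim t\sqrt{nh}$$

for every interval $B\subseteq J$. Thus $\mathbb P[z>Ct]\le6e^{-t^2/3}$ for a constant $C$, which proves the first claim.

For the second, take a grid of $O(1/h)$ points in $\mathcal I$, including the endpoints, with spacing at most $h$. Suppose $\mathsf x$ lies between consecutive grid points $\mathsf y$ and $\mathsf y'$. Its window is covered by their two windows, the interval $(\mathsf y,\mathsf x]$ lies in the window of $\mathsf y$, and $|s(\mathsf y)^2-s(\mathsf x)^2|\lesssim h\le s(\mathsf x)^2$. Hence $z(\mathsf x)\lesssim z(\mathsf y)+z(\mathsf y')$. A union bound over the grid with $t^2=6\log n$ finishes the proof. ∎

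### A.2 Proof of Theorem 1

Lemma 2 gives $z=O_{\mathbb P}(1)$, so $\varepsilon\to_{\mathbb P}0$. Also $\varrho/h=\sqrt{n/h}\,\varrho/\sqrt{nh}\to0$, so $\delta\to_{\mathbb P}0$. By Lemma 1, $S\to_{\mathbb P}1$ and $T-\mathfrak T\to_{\mathbb P}0$, uniformly in $c\ne0$.

Fix a unit vector $e$ and take $c=\Omega_n^{-1/2}e$. The variables $\mathcal K(x_i)$ are i.i.d., standardized, and bounded by $Ch^{-1/2}=o(\sqrt n)$. Lindeberg's theorem gives $\mathfrak T\rightsquigarrow\mathcal N(0,1)$. Since $e'\Omega_n^{-1/2}(\hat\theta-\theta)=ST$, the Cramér–Wold device gives

$$\Omega_n^{-1/2}(\hat\theta-\theta)\rightsquigarrow\mathcal N(0,I).$$

It remains to show that $M=\Omega_n^{-1/2}\hat\Omega^{1/2}\to_{\mathbb P}I$. Uniform convergence of $S$ means that $MM'\to_{\mathbb P}I$. The matrix $M$ is similar to $\Omega_n^{-1/4}\hat\Omega^{1/2}\Omega_n^{-1/4}$, so its eigenvalues are real and nonnegative. Each is therefore at least the smallest singular value $\sigma_{\min}(M)$, which tends to one in probability. In Frobenius norm,

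$$\|M-I\|^2\le\operatorname{tr}(MM')-2d\,\sigma_{\min}(M)+d\to_{\mathbb P}0.$$

The theorem follows because $\hat\Omega^{-1/2}=M^{-1}\Omega_n^{-1/2}$. ∎

### A.3 Proof of Theorem 2

*Parts 1 and 3.* Assumption 2 gives $\varepsilon\lesssim z/\sqrt{nh}$, so

$$\delta\lesssim\frac z{\sqrt{nh^2}}\qquad\text{and}\qquad\delta\lesssim\frac z{\sqrt{nh}}+\frac{\bar\varrho}h.$$

Use the first bound for part 1 and the second for part 3. In each case Lemma 2 gives $\sup_{\mathcal I}\delta\to_{\mathbb P}0$. With probability tending to one, Lemma 1 then applies at every $\mathsf x\in\mathcal I$. Substituting $\sup_{\mathcal I}z^2=O_{\mathbb P}(\log n)$ gives the stated rates. In part 3, the extra term $z\bar\varrho/h=\tau\sqrt{n/h}\,\bar\varrho$ is absorbed by the bias term.

*Part 2.* By Komlós, Major and Tusnády (1975, Theorem 3), one can construct independent uniform variables $\xi_1,\dots,\xi_n$ on $[0,1]$, with empirical distribution function $E_n$, and a Brownian bridge $B_n$ such that

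$$\sup_{0\le u\le1}\big|\sqrt n(E_n(u)-u)-B_n(u)\big|=O_{\mathbb P}\Big(\frac{\log n}{\sqrt n}\Big).$$

With $\mu_{\mathsf x}$ the nonrandom measure from Step 2 of Lemma 1, set

$$\tilde{\mathfrak T}(\mathsf x)=\int\sqrt n\,(E_n\circ F-F)\,d\mu_{\mathsf x},\qquad \mathfrak B(\mathsf x)=\int B_n\circ F\,d\mu_{\mathsf x}.$$

The function $E_n\circ F$ is the empirical distribution function of the sample $F^{-1}(\xi_i)$, so $\tilde{\mathfrak T}$ is a copy of $\mathfrak T$ by (3). The process $\mathfrak B$ is centered Gaussian. It has the covariance of $\mathfrak T$ because $B_n\circ F$ has the covariance of $D$. Finally, $\mu_{\mathsf x}$ has total variation $\lesssim h^{-1/2}$ uniformly on $\mathcal I$, which gives the rate. ∎
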